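# A One-Lemma Proof of Near-Optimal Sparse Recovery in the $L_1$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indyk and Ružić showed that $O(k\log(n/k))$ fixed linear measurements of any $x\in\mathbb{R}^n$ suffice to compute, in time $O(n\log(n/k))$, an estimate of $x$ whose $L_1$ error is nearly that of the best $k$-term approximation. Their decoder, Expander Matching Pursuit, also tolerates measurement noise.

We give a short proof of this theorem. The algorithm, expansion hypothesis, running time and approximation factor are unchanged, and the constant in the noise term drops from 6 to 4. The error analysis consists of one inequality about medians, proved by double counting and applied twice.

## 1 Introduction

A *linear sketch* of a signal $x\in\mathbb{R}^n$ is a vector $Ax$, where the matrix $A$ has $m\ll n$ rows. In *sparse recovery* one observes a noisy sketch $c=Ax+\nu$ and seeks a vector $\hat x$ that approximates $x$ about as well as the best vector with $k$ nonzero entries. We measure error in the $\ell_1$ norm and require a single matrix to work for all $x$ and $\nu$.

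Indyk and Ružić [IR08] solved this problem using the adjacency matrix of an unbalanced expander. Their decoder, *Expander Matching Pursuit* (EMP), takes time linear in the number of ones in $A$. It estimates every coordinate by a median, keeps the $2k$ largest estimates, enlarges their index set to a *closed* set, and then re-estimates the coordinates of that set while *peeling* it.

Later work gave simpler or faster decoders, with different guarantees (see Figure 1). Sparse Matching Pursuit [BIR08] and its textbook variant [FR13] iterate, at a cost that depends on the precision. The sublinear-time scheme of [GLPS17] restricts $k$ and is stated without noise. For the full theorem, we know of no proof other than the original.

| Paper | Sketch length | Decoding time | Approximation factor | Noise |
|---|---|---|---|---|
| [BGI+08] | $k\log(n/k)$ | linear program | constant | Y |
| [BIR08, FR13] | $k\log(n/k)$ | $n\log(n/k)\log P$ | constant | Y |
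| [GLPS17], $k\le n^{1-\alpha}$ | $k\log n$ | $k^{1+\beta}\log^{O(1)}n$ | $1+\delta$ | |
| [IR08], reproved here | $k\log(n/k)$ | $n\log(n/k)$ | $1+\delta$ | Y |

*Figure 1: Some expander-based $\ell_1$ guarantees that hold for all signals. Constant factors are omitted, $\alpha,\beta,\delta$ are positive constants, and $P$ is a precision parameter. The listed sketch length of [GLPS17] also requires $\delta$ to be small in terms of $\log k/\log n$.*

**Our result.** Let $A$ be the adjacency matrix of a $(4k,d,\varepsilon)$-expander with $\varepsilon<1/16$, and let $x_K$ be a best $k$-term approximation of $x$. We prove (Theorem 4) that EMP returns, in time $O(nd)$, a vector $\hat x$ with

$$\|x-\hat x\|_1\le\frac{1-4\varepsilon}{1-16\varepsilon}\,\|x-x_K\|_1+\frac{4}{(1-16\varepsilon)d}\,\|\nu\|_1 .$$

This is Theorem 10 of [IR08], with 4 in place of 6. The only results we use without proof are the existence of expanders and linear-time selection.

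**Our techniques.** Peeling a closed set gives each of its coordinates a large private set of rows, and no coordinate, inside or outside the set, meets more than $2\varepsilon d$ rows private to others. The private sets are defined from the graph and the closed set alone. A double count therefore bounds the total error of the medians for *every* vector at once (Lemma 3). We use this freedom in two ways.

First, we apply the lemma to the final error $x-\hat x$. Once a coordinate has been estimated, the residual on its private rows never changes again, so the final error can be bounded in terms of itself. The original proof instead follows the error passed from each round to each later round, using a separate median estimate and a doubly indexed recurrence [IR08, Lemmas 6 and 9, proof of Theorem 10].

Second, we close and peel an auxiliary set that the algorithm never sees. It consists of the large coordinates that were missed and equally many coordinates selected in their place. The same lemma shows that this exchange costs little. This replaces the longest part of the original proof, an induction over four-part partitions of the coordinates that builds a chain of subsets together with a family of disjoint sets [IR08, Lemma 4 and Theorem 5].

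Several ingredients are inherited. The algorithm and its implementation, the two counting facts of Section 2, the pigeonhole argument for a median, and the idea of exchanging missed coordinates for selected ones all appear in [IR08]. Assigning disjoint sets of neighbors to a set and to the vertices that overlap it heavily goes back to the analysis of LP decoding by Feldman et al. [FMS+07]; see also [Vid12]. Chandar, Shah and Wornell [CSW10] combined such assignments with a similar double count for nonnegative signals. For vectors supported on the set being estimated, a median bound like Lemma 3 is proved by induction in [FR13, Chapter 13] and [BBC14]. Our contribution is the general form of Lemma 3 and the reduction of the whole analysis to it.

## 2 Preliminaries about expander graphs

Let $G$ be a bipartite graph with left vertices $[n]=\{1,\dots,n\}$, called *coordinates*, and right vertices $[m]$, called *rows*. Each coordinate $i$ has a set $\Gamma(i)$ of exactly $d$ neighbors, and $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$. We discard isolated rows, so $m\le nd$.

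**Definition 1.** *The graph $G$ is an $(s,d,\varepsilon)$-expander if $|\Gamma(S)|\ge(1-\varepsilon)d|S|$ whenever $S\subseteq[n]$ and $|S|\le s$.*

For $1\le s\le n/2$ and $0<\varepsilon<1$, such graphs exist with $d=O(\varepsilon^{-1}\log(n/s))$ and $m=O(\varepsilon^{-2}s\log(n/s))$; see, e.g., [BGI+08]. From now on $1\le k\le n/2$, and $G$ is a $(4k,d,\varepsilon)$-expander with $0<\varepsilon<1/16$.

**Closure.** Call $S\subseteq[n]$ *closed* if $|\Gamma(i)\cap\Gamma(S)|\le2\varepsilon d$ for all $i\notin S$. The *closure* $\overline T$ is obtained from $T$ by repeatedly adding a coordinate that violates this condition. A closed set containing the current set must contain every violator. Hence $\overline T$ lies in every closed superset of $T$.

**Lemma 1.** *If $|T|\le2k$, then $|\overline T|\le2|T|$.*

*Proof.* The empty set is closed, so let $T\ne\emptyset$. Each added coordinate brings fewer than $(1-2\varepsilon)d$ new rows. After $|T|$ additions we would have $2|T|\le4k$ coordinates with fewer than $d|T|+(1-2\varepsilon)d|T|=(1-\varepsilon)d\cdot2|T|$ neighbors, contradicting expansion. □

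**Peeling.** To *peel* a set $S$, start with $R=S$ and proceed in rounds. Each round removes from $R$, simultaneously, all $i$ for which

$$\Gamma(i)\setminus\Gamma(R\setminus\{i\})$$

has at least $(1-2\varepsilon)d$ elements. This set of rows, taken in the round that removes $i$, is the *private set* $U_i$. By definition:

> (P) If $j\in U_i$, then every neighbor of $j$ in $S\setminus\{i\}$ is removed in an earlier round than $i$.

In particular, the private sets are pairwise disjoint.

**Lemma 2.** *If $|S|\le4k$, then peeling removes all of $S$.*

*Proof.* Suppose $R\neq\emptyset$, and let $u$ be the number of rows with exactly one neighbor in $R$. Counting edges gives $d|R|\ge2|\Gamma(R)|-u$, so $u\ge(1-2\varepsilon)d|R|$ by expansion. Some $i\in R$ is adjacent to at least $(1-2\varepsilon)d$ of these rows, and it is removed. □

## 3 Sparse recovery

Let $A$ be the $m\times n$ adjacency matrix of $G$, and let $c=Ax+\nu$. For a vector $z$ and a set $S$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. Let $K$ index $k$ entries of $x$ of largest magnitude, and put

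$$\sigma=\|x-x_K\|_1,\qquad \eta=\|\nu\|_1/d .$$

A *median* of a list of $d$ numbers is any $\mu$ such that at least $d/2$ entries are $\ge\mu$ and at least $d/2$ entries are $\le\mu$.

### 3.1 Algorithm

Figure 2 restates EMP in our notation. By Lemmas 1 and 2, the set $S$ has at most $4k$ elements and Step 4 assigns a value to each of them exactly once.

> **Expander Matching Pursuit**
>
> 1. For every $i\in[n]$, let $x_i^*$ be a median of $(c_j)_{j\in\Gamma(i)}$.
> 2. Let $I$ index $2k$ entries of $x^*$ of largest magnitude.
> 3. Let $S=\overline I$.
> 4. Set $\hat x=0$ and peel $S$. In each round, let $r=c-A\hat x$ be the residual at the start of the round. For every $i$ removed in that round, set $\hat x_i$ to a median of $(r_j)_{j\in\Gamma(i)}$.

*Figure 2: The decoder of [IR08]. Its output is the final $\hat x$.*

The algorithm takes time $O(nd)$, with arithmetic and comparisons at unit cost. We store adjacency lists for both sides of $G$. Steps 1 and 2 use linear-time selection [BFP+73].

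In Step 3, each coordinate keeps a count of its rows that are adjacent to the current set. When a row first becomes adjacent to the set, we scan its list, increment the counts, and queue any new violators.

In Step 4, each row keeps a count of its neighbors in $R$. When this count first equals one, we scan the row's list and credit the row to its remaining neighbor. A coordinate is queued for the coming round when its credits first reach $(1-2\varepsilon)d$. Each removed coordinate costs $O(d)$ for its median and for updating the row counts and the residual. In each of Steps 3 and 4, every row's list is scanned at most once, which gives the stated bound.

### 3.2 The technical lemma

**Lemma 3.** *Let $C$ be a closed set with $|C|\le4k$, and let $(U_i)_{i\in C}$ be the private sets obtained by peeling it. Let $T\subseteq C$ and $z\in\mathbb{R}^n$ be arbitrary. For each $i\in T$, let $\mu_i$ be a median of a list, indexed by $\Gamma(i)$, that agrees with $Az+\nu$ on all but at most $2\varepsilon d$ rows of $U_i$. Then*

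$$(1-8\varepsilon)\sum_{i\in T}|z_i-\mu_i|\le4\varepsilon\|z\|_1+2\eta .$$

*Proof.* Fix $i\in T$. Since $\mu_i$ is a median, at least $d/2$ entries of its list are at distance at least $|z_i-\mu_i|$ from $z_i$. Discard those indexed outside $U_i$, and then those that disagree with $Az+\nu$. Each step discards at most $2\varepsilon d$ entries, so

$$\Big(\frac12-4\varepsilon\Big)d\,|z_i-\mu_i|\;\le\;\sum_{j\in U_i}\big|(Az+\nu)_j-z_i\big|\;\le\;\sum_{l\ne i}|\Gamma(l)\cap U_i|\,|z_l|+\sum_{j\in U_i}|\nu_j| .$$

Now sum over $i\in T$. The private sets are disjoint, so the noise contributes at most $\|\nu\|_1=d\eta$, and the coefficient of $|z_l|$ is the number of rows of $\Gamma(l)$ private to members of $T\setminus\{l\}$. This number is at most $2\varepsilon d$. Indeed, if $l\in C$, these rows lie in $\Gamma(l)\setminus U_l$. If $l\notin C$, they lie in $\Gamma(l)\cap\Gamma(C)$, and $C$ is closed. Dividing by $d/2$ gives the claim. □

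### 3.3 Approximation guarantees

**Theorem 4.** *Let $A$ be the adjacency matrix of a $(4k,d,\varepsilon)$-expander with $\varepsilon<1/16$. For all $x$ and $\nu$, EMP computes from $c=Ax+\nu$, in time $O(nd)$, a vector $\hat x$ with at most $4k$ nonzero entries such that*

$$\|x-\hat x\|_1\le\frac{1-4\varepsilon}{1-16\varepsilon}\,\|x-x_K\|_1+\frac{4}{(1-16\varepsilon)d}\,\|\nu\|_1 .$$

*Proof.* The time and sparsity bounds were shown in Section 3.1. Let $\hat x$ be the output and $E=\|x-\hat x\|_1$. We bound the error on $S$ and off $S$ separately.

*The error on $S$.* Take $z=x-\hat x$, so that $Az+\nu$ is the final residual. Let $i\in S$, and let $r$ be the residual at the start of the round that removes $i$. The list $(r_j-\hat x_i)_{j\in\Gamma(i)}$ has $0$ as a median. It agrees with the final residual on $U_i$, because by (P) no other neighbor of a row in $U_i$ receives a value in this round or later. Lemma 3, with $C=T=S$ and $\mu_i=0$, gives

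$$(1-8\varepsilon)\,\|(x-\hat x)_S\|_1\le4\varepsilon E+2\eta . \tag{1}$$

*The error off $S$.* Split $K$ into the hits $H=K\cap S$ and the misses $M=K\setminus S$. By Lemma 1,

$$|I\setminus\overline H|\ge2k-2|H|\ge|M| ,$$

so we can choose $F\subseteq I\setminus\overline H$ with $|F|=|M|$. Put $T=F\cup M$. Since $F\subseteq I$ and $M\cap I=\emptyset$, Step 2 ensures $\|x_M^*\|_1\le\|x_F^*\|_1$. Since also $F\subseteq S\setminus K$, we obtain

$$\|x-x_S\|_1-\sigma\;\le\;\|x_M\|_1-\|x_F\|_1\;\le\;\sum_{i\in T}|x_i-x_i^*| . \tag{2}$$

This time take $z=x-x_H$. Then $z$ agrees with $x$ on $T$, and $\|z\|_1=\sigma+\|x_M\|_1\le\sigma+E$, because $\hat x$ vanishes on $M$.

As $S$ is closed, $\overline H\subseteq S$, so $T$ is disjoint from the closed set $\overline H$. Each $i\in T$ therefore has at most $2\varepsilon d$ rows in $\Gamma(H)$, and on its other rows $c$ agrees with $Az+\nu$. Moreover $|T|\le2k$, so $|\overline T|\le4k$ by Lemma 1. Lemma 3, with $C=\overline T$ and $\mu_i=x_i^*$, bounds the right side of (2) and gives

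$$(1-8\varepsilon)\big(\|x-x_S\|_1-\sigma\big)\le4\varepsilon(\sigma+E)+2\eta . \tag{3}$$

Finally, $E=\|(x-\hat x)_S\|_1+\|x-x_S\|_1$. Adding (1) and (3) yields

$$(1-8\varepsilon)(E-\sigma)\le8\varepsilon E+4\varepsilon\sigma+4\eta ,$$

that is, $(1-16\varepsilon)E\le(1-4\varepsilon)\sigma+4\eta$. □

To obtain the last row of Figure 1, let $0<\delta\le1$ and set $\varepsilon=\delta/28$. The approximation factor is then at most $1+\delta$. Use the expanders of Section 2 with $s=4k$, or the identity matrix if $n<8k$. The sketch has length $O(\delta^{-2}k\log(n/k))$. Updating one coordinate takes time $O(d)=O(\delta^{-1}\log(n/k))$, and encoding and decoding each take time $O(\delta^{-1}n\log(n/k))$.
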